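\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}

\title{Online algorithms for vector-valued kernel regression\\ under limited independence of the samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $n$ i.i.d.\ samples, the regularized online algorithm for regression in a vector-valued reproducing kernel Hilbert space (RKHS) has an expected squared RKHS error of the optimal order $n^{-s/(2+s)}$, where $0<s\le 1$ is the smoothness of the regression function. We determine how much independence this requires. The estimate remains true if any four of the samples are independent, and it is false if this is assumed only for any three. For pairwise and for three-wise independent samples, the best worst-case order over all admissible step-size exponents is
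$$
n^{-2s/(5+2s)},
$$
up to a logarithm in the three-wise case. With the step-sizes that are optimal for i.i.d.\ data and $s<1/2$, three-wise independent samples can make the iterates almost surely unbounded. These effects are specific to the vector-valued online setting. Pairwise independence yields the optimal order for the regularized least-squares solution and, in probability, for the online algorithm with scalar outputs.
\end{abstract}

\section{Introduction}\label{sec1}
We study the approximation of a regression function from samples $(\omega_m,y_m)\in\Omega\times Y$, $m=0,1,\ldots$, which have a common distribution $\mu$ and are processed one at a time. The outputs belong to a Hilbert space $Y$. The prior is an RKHS $H$ of functions $f_v(\omega)=R_\omega^\ast v$, where $v$ runs through a feature space $V$, $\|f_v\|_H=\|v\|_V$, and the operators $R_\omega:Y\to V$ are uniformly bounded. The minimizer $u\in V$ of $\E(\|f_v(\omega)-y\|_Y^2)$ is approximated by the online algorithm
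\begin{equation}\label{Alg}
u^{(m+1)}=\alpha_m\bigl(u^{(m)}+\mu_mR_{\omega_m}(y_m-R_{\omega_m}^\ast u^{(m)})\bigr),\qquad
\alpha_m=\frac{m+1}{m+2},\quad \mu_m=\frac{A}{(m+1)^t},
\end{equation}
with $1/2<t<1$. For i.i.d.\ samples and $u$ of smoothness $0<s\le1$, Griebel and Oswald \cite{GrOs2023} proved the order-optimal estimate
\begin{equation}\label{GO}
\E(\|u-u^{(n)}\|_V^2)=\mathrm{O}(n^{-s/(2+s)})\qquad\mbox{if}\quad t=t_s:=\frac{1+s}{2+s}.
\end{equation}
Their argument needs no more than the variance of the noise and an operator norm bound for $R_\omega$. Since the hypotheses on $\mu$ and the conclusion involve only second moments, one may suspect that pairwise independence of the samples is enough, as it is for a Monte Carlo average. The proof, however, conditions on the entire past in each step. We therefore ask:
\begin{quote}
\emph{For which $r$, if any, does (\ref{GO}) remain true for $r$-wise independent samples?}
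\end{quote}
Here, $r$-wise independence means that any $r$ samples with distinct indices are independent. The question is also relevant if (\ref{Alg}) is used as a randomized Schwarz iteration \cite{GrOs2018}. In that case the samples are generated by the user, and $r$ random numbers suffice to generate an infinite $r$-wise independent sequence.

The answer is that (\ref{GO}) holds in general if and only if $r\ge4$. For $r=2$ and $r=3$, the contribution of the noise can be larger than for i.i.d.\ data by the factor $(\mu_0+\ldots+\mu_{n-1})^{1/2}$, up to a logarithm if $r=3$, and this is the worst that can happen. The reason is that the contractions in (\ref{Alg}) can turn the accumulated error, at little loss of length, into the direction of the noise that is still to come. Three-wise independence does not prevent this.

The paper proceeds as follows. Section \ref{sec2} fixes the assumptions and states the upper and lower estimates, Theorems \ref{theo1} and \ref{theo2}. Section \ref{sec3} contains examples and a comparison with earlier work. The two theorems are proved in Sections \ref{sec4} and \ref{sec5}. In Section \ref{sec6} we discuss their sharpness and the batch method, give an example of almost sure divergence, and treat the scalar-valued case.

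\section{Setting and main results}\label{sec2}
We adopt the framework of \cite{GrOs2023}. Thus, $\Omega$ is a compact metric space, $Y$ and $V$ are separable real Hilbert spaces, and $\mu$ is a Borel probability measure on $\Omega\times Y$ with marginal $\rho$ on $\Omega$ and $\E(\|y\|^2)<\infty$. We omit the subscripts of norms and scalar products in $V$ and $Y$. The feature map $\omega\mapsto R_\omega$ is weakly measurable with $\|R_\omega\|^2\le\Lambda$, and $0<A\le(2\Lambda)^{-1}$. Replacing $(R_\omega,y,A)$ by $(\Lambda^{-1/2}R_\omega,\Lambda^{-1/2}y,\Lambda A)$ does not change the iterates. From now on we therefore let
$$
\|R_\omega\|\le1,\qquad 0<A\le1/2,\qquad 1/2<t<1.
$$
Set $P_\omega=R_\omega R_\omega^\ast$. We assume that the covariance operator $P_\rho=\E(P_\omega)$ is injective and that $P_\rho u=\E(R_\omega y)$ has a solution $u\in V$. Compactness of $P_\rho$ is not required. The noise $\epsilon=y-R_\omega^\ast u$ then satisfies
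\begin{equation}\label{Noise}
\E(R_\omega\epsilon)=0,\qquad \sigma^2:=\E(\|\epsilon\|^2)<\infty,
\end{equation}
and nothing else is assumed about it. Smoothness is measured in the spaces $V^s_{P_\rho}=\mathrm{ran}(P_\rho^{s/2})$ with norm $\|v\|_s=\|P_\rho^{-s/2}v\|$. We write $e^{(n)}=u-u^{(n)}$, where $u^{(0)}\in V$ is deterministic. Unless stated otherwise, $c,C>0$ and the constants implied by $\asymp$ depend only on $t$ and $A$.

\begin{theorem}\label{theo1}
Let $u\in V^s_{P_\rho}$ for some $0<s\le1$, and let the samples be $\mu$-distributed and $r$-wise independent. Then the iterates (\ref{Alg}) satisfy
\begin{equation}\label{Upper}
\E(\|e^{(n)}\|^2)\le C\left(\|e^{(0)}\|^2n^{-2}+\|u\|_s^2\,n^{-(1-t)s}+\sigma^2n^{-\gamma_r}\right),\qquad n=1,2,\ldots,
\end{equation}
where
$$
\gamma_r=\begin{cases}2t-1,& r\ge4,\\ (5t-3)/2,& r=2,3.\end{cases}
$$
In particular, (\ref{GO}) holds for four-wise independent samples.
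\end{theorem}

Our second result shows that the smaller exponent for $r=2,3$ cannot be improved. It is attained with high probability on well-conditioned problems with bounded noise.

\begin{theorem}\label{theo2}
There is an $n_0=n_0(t,A)$ such that, for each $n\ge n_0$ and $\varepsilon>0$, one can find a problem of the above type and a three-wise independent sequence of $\mu$-distributed samples with the following properties:
\begin{itemize}
\item[(i)] $V$ and $Y$ are finite-dimensional, the $R_\omega$ are isometries, and $P_\rho\ge\frac12I$.
\item[(ii)] Under $\mu$, the output $y$ is a fixed unit vector times a symmetric random sign that is independent of $\omega$. Thus, $u=0$ and $\sigma=1$.
\item[(iii)] For $u^{(0)}=0$ we have
\begin{equation}\label{Lower}
\PP\left(\|e^{(n)}\|^2\ge \frac{c\,n^{-(5t-3)/2}}{\log n}\right)\ge1-\varepsilon .
\end{equation}
\end{itemize}
If only pairwise independence is required, the logarithm can be omitted.
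\end{theorem}

To combine the two theorems, fix $s,t,A$ and let $\mathcal{E}_r(n)$ be the supremum of $\E(\|e^{(n)}\|^2)$ over all problems with $\|u\|_s\le1$, $\sigma\le1$, $u^{(0)}=0$, and over all $r$-wise independent sequences of $\mu$-distributed samples.

\begin{corollary}\label{cor1}
For all sufficiently large $n$, we have
\begin{gather*}
\mathcal{E}_r(n)\asymp n^{-(1-t)s}+n^{-(2t-1)},\qquad r\ge4,\\
\mathcal{E}_2(n)\asymp n^{-(1-t)s}+n^{-(5t-3)/2},\qquad\quad
\frac{c\,\mathcal{E}_2(n)}{\log n}\le\mathcal{E}_3(n)\le\mathcal{E}_2(n).
\end{gather*}
The best decay exponent is therefore $s/(2+s)$ for $r\ge4$, attained at $t=t_s$, and $2s/(5+2s)$ for $r=2,3$, attained at $t=(3+2s)/(5+2s)$.
\end{corollary}

For $s=1$, the exponent drops from $1/3$ to $2/7$. If one keeps the step-sizes $t=t_1=2/3$ designed for i.i.d.\ data, it drops to $1/6$.

\section{Examples and results related to Theorems \ref{theo1} and \ref{theo2}}\label{sec3}
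The standard examples of $r$-wise independent sequences come from random polynomials, compare \cite{Jo1974}. Let $c_0,\ldots,c_{r-1}$ be independent and uniform on $[0,1)$, and set
$$
U_m=c_0+c_1m+\ldots+c_{r-1}m^{r-1}\pmod 1,\qquad m=0,1,\ldots.
$$
These variables are uniform and $r$-wise independent, because a nonsingular integer matrix preserves the Haar measure of the torus. Moreover, $\mu$ is the image of the uniform distribution under some Borel map. By Theorem \ref{theo1}, four random numbers can thus drive the whole iteration without loss in the order of convergence. For a finite data set indexed by a finite field with at least $n$ elements, a random cubic polynomial over this field serves the same purpose for the first $n$ steps. Here the first four indices determine all the others, so that conditioning on the past gives nothing.

Most of the theory of online kernel regression concerns i.i.d.\ samples. We mention \cite{YiPo2008,TaYa2014,DiBa2016,GuSh2019} for $Y=\R$, \cite{GrOs2023} for general bounded feature maps, and \cite{YaSh2025} for operator kernels that are scalar multiples of the identity. Varying input distributions are considered in \cite{SmZh2009}, and $\beta$- and $\phi$-mixing samples in \cite{RoSa2025}. In \cite{CLZ2024}, consistency is proved for martingale difference noise under a persistence of excitation condition on the conditional covariance operators. The assumptions in these papers restrict the distribution of future samples given the entire past, and they do not follow from $r$-wise independence.

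Closer to our setting are results that use only laws of large numbers. For batch methods, consistency is obtained in this way in \cite{SHS2009}. For linear stochastic approximation in $\R^d$, almost sure rates are derived in \cite{KoSa2015} from rates for the averages of the coefficient matrices and right-hand sides. Such arguments use that the averages of the $P_{\omega_m}$ approach $P_\rho$ in operator norm. For general bounded feature maps, there is no dimension-free estimate of this kind, even for i.i.d.\ samples.

The exact degree of independence needed by an algorithm is a familiar topic in the analysis of hashing. For instance, linear probing has constant expected cost with five-wise independent hash functions \cite{PPR2009}, while four-wise independence is insufficient \cite{PaTh2016}. We do not know of an earlier result of this type for online regression.

Several ingredients of our proofs have predecessors. The spectral splitting of $u$ is taken from \cite{GrOs2023}. The comparison with the recursion in which $P_{\omega_m}$ is replaced by $P_\rho$ is the first step of the perturbation expansion in \cite{AMP2000,BaMo2013}. Slowly turning projections underlie the divergent products of projections in \cite{Pa2012,KoMu2014}. The idea of adding further components to a structured distribution in order to repair its low-order moments appears in \cite{AGM2003,PaTh2016}. The main new steps are the estimate (\ref{Orth}) below and the construction in Lemma \ref{lem3}, which shows that this estimate is essentially attained under three-wise independence.

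\section{Proof of Theorem \ref{theo1}}\label{sec4}
We abbreviate $R_k=R_{\omega_k}$, $P_k=P_{\omega_k}$, $P=P_\rho$, $\xi_k=R_k(y_k-R_k^\ast u)$, and set
$$
\nu_k=(k+1)\mu_k,\qquad \tau_n=\sum_{k<n}\mu_k\asymp n^{1-t}.
$$
The operators $T_k=I-\mu_kP_k$ and their products $\Phi_{k,n}=T_{n-1}\cdots T_k$, $\Phi_{n,n}=I$, are contractions. For a sequence $(w_k)$ in $V$, let
$$
\cS_n(w_k)=\sum_{k<n}\Phi_{k+1,n}w_k .
$$
By (\ref{Alg}) we have $(k+2)e^{(k+1)}=(k+1)T_ke^{(k)}+u-\nu_k\xi_k$. Hence
\begin{equation}\label{Rep}
(n+1)e^{(n)}=\Phi_{0,n}e^{(0)}+\cS_n(u)-z_n,\qquad z_n:=\cS_n(\nu_k\xi_k),
\end{equation}
where $\cS_n(u)$ refers to the constant sequence.

For $\ell>0$, we call the nonempty level sets of $k\mapsto\lfloor\tau_k/\ell\rfloor$ on $\{0,\ldots,n-1\}$ the \emph{$\ell$-blocks}. They are intervals, there are at most $1+\tau_n/\ell$ of them, and $\sum_{k\in B}\mu_k\le\ell+1$ for each $\ell$-block $B$.

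\begin{lemma}\label{lem1}
Let the $R_k$ be arbitrary random operators with $\|R_k\|\le1$. For all $g_k\in Y$, we have
\begin{equation}\label{Range}
\|\cS_n(R_kg_k)\|^2\le\sum_{k<n}\mu_k^{-1}\|g_k\|^2 .
\end{equation}
If $w_k$ are square integrable random vectors with $\E((w_k,w_l))=0$ for $k\ne l$, then
\begin{equation}\label{Orth}
\E(\|\cS_n(w_k)\|^2)\le4(1+\sqrt{\tau_n})\sum_{k<n}\E(\|w_k\|^2),
\end{equation}
whatever the dependence between the $R_k$ and the $w_l$ may be.
\end{lemma}

\begin{proof}
Fix a realization and a unit vector $x\in V$. Set $x_k=\Phi_{k,n}^\ast x$, so that $x_k=T_kx_{k+1}$ and $(\cS_n(w_k),x)=\sum_{k<n}(w_k,x_{k+1})$. Since $\|x_{k+1}\|^2-\|x_k\|^2\ge\mu_k\|R_k^\ast x_{k+1}\|^2$, we have
\begin{equation}\label{Energy}
\|x_k\|\le1,\qquad\sum_{k<n}\mu_k^{-1}\|x_{k+1}-x_k\|^2\le\sum_{k<n}\mu_k\|R_k^\ast x_{k+1}\|^2\le1 .
\end{equation}
The Cauchy--Schwarz inequality now gives (\ref{Range}).

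For an $\ell$-block $B$ and $k\in B$, set $W_B=\sum_{l\in B}w_l$ and $W_k=\sum_{l\in B,\,l<k}w_l$. Summation by parts yields
$$
\sum_{k\in B}(w_k,x_{k+1})=(W_B,x_{1+\max B})-\sum_{k\in B}(W_k,x_{k+1}-x_k).
$$
We sum over the blocks, use (\ref{Energy}), and take the supremum over $x$. This gives
$$
\|\cS_n(w_k)\|\le\sum_B\|W_B\|+\Bigl(\sum_{k<n}\mu_k\|W_k\|^2\Bigr)^{1/2}.
$$
The operators $R_k$ no longer appear on the right-hand side. By orthogonality, its expected square is at most
$$
2\bigl((1+\tau_n/\ell)+(\ell+1)\bigr)\sum_{k<n}\E(\|w_k\|^2).
$$
The choice $\ell=\sqrt{\tau_n}$ proves (\ref{Orth}).
\end{proof}

The first term in (\ref{Rep}) has norm at most $\|e^{(0)}\|$. For the second term, let $0<\lambda\le1$, let $h$ be the spectral projection of $u$ associated with $P$ and the interval $[\lambda,1]$, and set $g_k=R_k^\ast P^{-1}h$. Then
\begin{equation}\label{Split}
\|u-h\|^2\le\lambda^s\|u\|_s^2,\qquad\E(R_kg_k)=h,\qquad\E(\|g_k\|^2)=\|h\|_1^2\le\lambda^{s-1}\|u\|_s^2 .
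\end{equation}
We write $u=(u-h)+R_kg_k+(h-R_kg_k)$. By pairwise independence, the vectors $h-R_kg_k$ are orthogonal in the sense of Lemma \ref{lem1}, and $\E(\|h-R_kg_k\|^2)\le\E(\|g_k\|^2)$. Applying the triangle inequality, (\ref{Range}) and (\ref{Orth}) to the three parts, we obtain
$$
\E(\|\cS_n(u)\|^2)\le3\Bigl(n^2\lambda^s+n\lambda^{s-1}\bigl(\mu_n^{-1}+4+4\sqrt{\tau_n}\bigr)\Bigr)\|u\|_s^2 .
$$
Since $1+\sqrt{\tau_n}\le Cn^t$, the choice $\lambda=n^{t-1}$ leads to
\begin{equation}\label{Bias}
\E(\|\cS_n(u)\|^2)\le Cn^{2-(1-t)s}\|u\|_s^2 .
\end{equation}

It remains to estimate $z_n$. By (\ref{Noise}) and pairwise independence, the $\xi_k$ are orthogonal with $\E(\|\xi_k\|^2)\le\sigma^2$. Thus, (\ref{Orth}) gives
\begin{equation}\label{Var2}
\E(\|z_n\|^2)\le4(1+\sqrt{\tau_n})\,\sigma^2\sum_{k<n}\nu_k^2\le C\sigma^2n^{(7-5t)/2}.
\end{equation}
Together with (\ref{Rep}) and (\ref{Bias}), this proves (\ref{Upper}) for $r=2,3$.

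Now let the samples be four-wise independent. Define
$$
\bar z_0=0,\qquad\bar z_{k+1}=(I-\mu_kP)\bar z_k+\nu_k\xi_k .
$$
Each $\bar z_k$ is a sum of the $\xi_i$, $i<k$, with deterministic operator coefficients. Subtracting the recursions for $z_k$ and $\bar z_k$, we find
$$
z_n=\bar z_n+\cS_n(w_k),\qquad w_k:=\mu_k(P-P_k)\bar z_k .
$$
For $k<l$, expand $(w_k,w_l)$ into terms that depend on the samples with indices $i,k,j,l$, where $i<k$ and $j<l$. The sample with index $l$ is independent of the others taken together, and it enters only through the centered factor $P-P_l$. Hence $\E((w_k,w_l))=0$. This is the only place where four samples are needed. The same expansion for $k=l$, together with $\E((P-P_\omega)^2)\le P$, gives
$$
\E(\|w_k\|^2)\le\mu_k^2\,\E((P\bar z_k,\bar z_k)).
$$
Furthermore, pairwise independence implies
$$
\E(\|\bar z_{k+1}\|^2)\le\E(\|\bar z_k\|^2)-\mu_k\E((P\bar z_k,\bar z_k))+\nu_k^2\sigma^2 .
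$$
Summation shows that $\E(\|\bar z_n\|^2)\le C\sigma^2n^{3-2t}$. If we multiply by $\mu_k$ before summing and use $\mu_{k+1}\le\mu_k$, we get
$$
\sum_{k<n}\E(\|w_k\|^2)\le\sigma^2\sum_{k<n}\mu_k\nu_k^2\le C\sigma^2n^{3-3t}.
$$
The gain of $n^{-t}$ compensates for the factor $1+\sqrt{\tau_n}\le Cn^t$ in (\ref{Orth}). Consequently, $\E(\|z_n\|^2)\le C\sigma^2n^{3-2t}$, and Theorem \ref{theo1} is proved.

\section{Proof of Theorem \ref{theo2}}\label{sec5}
We first study a recursion in the plane that becomes very large if its random angles rotate slowly. Next, we construct three-wise independent angles for which such a rotation has sufficient probability. Finally, many independent copies of the recursion are assembled into one regression problem.

\subsection{A recursion in the plane}
Let $\T=\R/2\pi\mathbb{Z}$, $v(\theta)=(\cos\theta,\sin\theta)$, $v^\perp(\theta)=(-\sin\theta,\cos\theta)$, and let $Q(\theta)$ be the orthogonal projection onto the span of $v^\perp(\theta)$. For random angles $\theta_k\in\T$, consider
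\begin{equation}\label{Zeta}
\zeta_0=0,\qquad\zeta_{k+1}=(I-\mu_kQ(\theta_k))\zeta_k+\nu_kv(\theta_k).
\end{equation}
We call a distribution of the sequence $(\theta_k)$ \emph{$(\delta,\beta)$-slow} if it is a product measure and if there are numbers $\varphi\in\T$ and $\kappa\in[0,\beta]$ with
$$
\E(|v(\theta_k)-v(\varphi+k\kappa)|^2)\le\delta^2,\qquad k=0,1,\ldots.
$$

\begin{lemma}\label{lem2}
Let $\delta^2(1+\tau_n)\le1/20$ and $\beta\le\mu_n\delta$. Under any $(\delta,\beta)$-slow distribution, we have $|\E(\zeta_n)|\ge\frac12\sum_{i<n}\nu_i$.
\end{lemma}

\begin{proof}
By independence, $\E(\zeta_n)=\sum_{i<n}\nu_ix_n^{(i)}$, where the vectors $x_k=x_k^{(i)}$, $i<k\le n$, are given by
$$
x_{i+1}=\E(v(\theta_i)),\qquad x_{k+1}=\bigl(I-\mu_k\E(Q(\theta_k))\bigr)x_k .
$$
Clearly, $|x_k|\le1$. Let $(a_k,b_k)$ be the coordinates of $x_k$ in the basis $v(\varphi+k\kappa)$, $v^\perp(\varphi+k\kappa)$. It suffices to show that $a_n\ge1/2$ for every $i$.

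Since $\kappa\le\delta$, we have $\E(|v(\theta_i)-v(\varphi+(i+1)\kappa)|^2)\le4\delta^2$. Therefore $a_{i+1}\ge1-2\delta^2$ and $|b_{i+1}|\le2\delta$. In the $k$-th basis, the symmetric matrix $\E(Q(\theta_k))$ has diagonal entries $q_1$ and $1-q_1$ with $0\le q_1\le\delta^2$, and an off-diagonal entry $q_2$ with $|q_2|\le\delta$. One step of the recursion thus reads
\begin{align*}
a'&=a_k-\mu_k(q_1a_k+q_2b_k),& b'&=(1-\mu_k(1-q_1))b_k-\mu_kq_2a_k,\\
a_{k+1}&=a'\cos\kappa+b'\sin\kappa,& b_{k+1}&=b'\cos\kappa-a'\sin\kappa .
\end{align*}
Using $\kappa\le\mu_k\delta$, we obtain
$$
|b_{k+1}|\le|b'|+\kappa\le(1-\mu_k/2)|b_k|+2\mu_k\delta .
$$
By induction, $|b_k|$ and $|b'|$ never exceed $4\delta$. It follows that
$$
a_{k+1}\ge a_k-5\mu_k\delta^2-\kappa^2/2-4\delta\kappa\ge a_k-10\mu_k\delta^2,
$$
and hence $a_n\ge1-10\delta^2(1+\tau_n)\ge1/2$.
\end{proof}

\subsection{Three-wise independent angles}
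For pairwise independence, there is a simple choice. If $\varphi$ and $\kappa$ are independent and uniform on $\T$, then the angles
\begin{equation}\label{Pair}
\theta_k=\varphi+k\kappa,\qquad k=0,1,\ldots,
\end{equation}
are uniform and pairwise independent. Their distribution is a mixture of point masses, among which the $(0,\beta)$-slow ones have total weight $\beta/(2\pi)$ for $\beta\le2\pi$. The next lemma achieves almost the same weight with three-wise independence. Let $G\subset\T$ be the subgroup with $q$ elements.

\begin{lemma}\label{lem3}
There are absolute constants $c_0,q_0>0$ with the following property. For every even $q\ge q_0$ and $0<\beta\le q^{-3}$, there is a three-wise independent sequence $(\theta_k)$ of uniform elements of $G$ whose distribution is a mixture in which $(8/q,\beta)$-slow distributions have total weight at least $c_0\beta/\log q$.
\end{lemma}

\begin{proof}
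In this proof all constants are absolute, and densities refer to the uniform probability measure on $G$ and its powers. Consider finite positive measures $M$ on $G^{\mathbb{N}_0}$, of mass $|M|$, whose one-dimensional marginals have constant density. For distinct indices $k_1,k_2,k_3$, write the densities of the two- and three-dimensional marginals as
$$
|M|+M_2(x_1,x_2)\qquad\mbox{and}\qquad |M|+\sum_{1\le i<j\le3}M_2(x_i,x_j)+M_3(x_1,x_2,x_3).
$$
Here $x_i$ is the variable belonging to $k_i$, and the dependence on the indices is suppressed. The functions $M_2$ and $M_3$ have mean zero in each variable and depend linearly on $M$. We need a probability measure with $M_2=M_3=0$.

We divide the time axis into segments of length $L=q^2$ and write $j_i=\lfloor k_i/L\rfloor$. Let $g\ge-1$ be a random real trigonometric polynomial with frequencies in $\{1,\ldots,q-1\}$ and $\E(g(x))=0$ for all $x$. For $\chi\in\R$, let $M[g,\chi]$ be the distribution under which, given $g$, the $\theta_k$ are independent with densities $1+g(x-\chi\lfloor k/L\rfloor)$ on $G$. Then
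\begin{equation}\label{Wave}
M[g,\chi]_d=\E\Bigl(\prod_{i=1}^dg(x_i-\chi j_i)\Bigr),\qquad d=2,3.
\end{equation}
Below, $\varphi$ and $\varphi'$ are independent and uniform on $\T$, and $\chi_0:=L\beta\le1/q$.

\smallskip
\emph{Step 1: The slow component.} Let $N=q/2$, and let
$$
f(x)=\Bigl|\sum_{l=0}^Nc_le^{\mathrm{i}lx}\Bigr|^2=\sum_{|a|\le N}f_ae^{\mathrm{i}ax}
$$
be the Fej\'er--Korovkin kernel, for which $c_l$ is proportional to $\sin\frac{(l+1)\pi}{N+2}$ and $\sum_lc_l^2=1$. Then $f_0=1$, $0\le f_a=f_{-a}\le1$, and $f_1=\cos\frac{\pi}{N+2}$. Set $g^0(x)=f(x-\varphi)-1$. Under $M[g^0,\chi]$ and for given $\varphi$, we have
$$
\E\bigl(|v(\theta_k)-v(\varphi+\chi\lfloor k/L\rfloor)|^2\bigr)=2(1-f_1)\le(2\pi/q)^2 .
$$
If $0\le\chi\le\chi_0$, then $\kappa=\chi/L$ satisfies $\kappa\le\beta$ and $|\chi\lfloor k/L\rfloor-k\kappa|\le1/q$. Thus, $M[g^0,\chi]$ is a mixture of $(8/q,\beta)$-slow distributions.

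Let $\Gamma_{ab}=\Gamma_{ba}$ be the sum of $\cos(ax_1+bx_2-(a+b)x_3)$ over the six permutations of $x_1,x_2,x_3$. Integration with respect to $\varphi$ gives
\begin{align*}
\E(g^0(x_1)g^0(x_2))&=2\sum_{a=1}^Nf_a^2\cos a(x_1-x_2),\\
\E(g^0(x_1)g^0(x_2)g^0(x_3))&=\sum_{a,b\ge1,\;a+b\le N}f_af_bf_{a+b}\,\Gamma_{ab}.
\end{align*}

\emph{Step 2: Removal of the third moments.} For $1\le a\le b$ with $a+b\le N$, set
$$
g^{ab}(x)=\frac13\Bigl(\frac ab\cos(ax+\varphi)+\cos(bx+\varphi')-\cos((a+b)x+\varphi+\varphi')\Bigr).
$$
Then $|g^{ab}|\le1$ and, with $x=x_1-x_2$,
\begin{align*}
\E(g^{ab}(x_1)g^{ab}(x_2))&=\frac1{18}\Bigl(\frac{a^2}{b^2}\cos ax+\cos bx+\cos(a+b)x\Bigr),\\
\E(g^{ab}(x_1)g^{ab}(x_2)g^{ab}(x_3))&=-\frac{a}{108\,b}\,\Gamma_{ab}.
\end{align*}
Let $m_{ab}=108(2-\delta_{ab})f_af_bf_{a+b}\,b/a$, where $\delta_{ab}$ is the Kronecker symbol. Thus, $0\le m_{ab}\le216\,b/a$. With a weight $p>0$ to be fixed in Step 3, define
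$$
M'=\frac p{\chi_0}\int_0^{\chi_0}\Bigl(M[g^0,\chi]+\sum_{a,b}m_{ab}M[g^{ab},\chi]\Bigr)\,d\chi .
$$
Then $|M'|\le Cpq^2\log q$, and (\ref{Wave}) shows that $M'_3=0$ and
$$
M'_2=\frac p{\chi_0}\sum_{d=1}^NS_d\int_0^{\chi_0}\cos d\bigl(x_1-x_2-\chi(j_1-j_2)\bigr)\,d\chi
$$
with coefficients $S_d\ge0$. A frequency $d$ can occur in $g^{ab}$ as $a$, as $b$, or as $a+b$. Hence
\begin{equation}\label{Sd}
S_d\le2+12\Bigl(\sum_{b=d}^N\frac db+\sum_{a=1}^d\frac da+\sum_{a=1}^{d-1}\frac{d-a}a\Bigr)\le Cd\log q .
\end{equation}
The amplitude $a/b$ in $g^{ab}$ was chosen to balance these sums.

\smallskip
\emph{Step 3: Removal of the correlations between segments.} The substitution $\eta=d\chi$ yields
$$
M'_2=\sum_{d=1}^{q-1}\frac1{2\pi}\int_0^{2\pi}\phi_d(\eta)\cos\bigl(d(x_1-x_2)-\eta(j_1-j_2)\bigr)\,d\eta,
$$
where $\phi_d(\eta)=2\pi pS_d/(d\chi_0)$ if $d\le N$ and $0\le\eta\le d\chi_0$, and $\phi_d(\eta)=0$ otherwise. Note that $N\chi_0\le1$. The factor $1/d$ offsets the growth in (\ref{Sd}), so that $\phi_d\le C_1p\log q/(L\beta)$ with an absolute constant $C_1\ge1$. We now fix
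$$
p=\frac{\beta}{8C_1\log q},\qquad\gamma=\frac1{8L},
$$
which ensures $0\le\phi_d\le\gamma$. With $\tilde g^{d}(x)=\cos(dx+\varphi)$, define the positive measure
$$
M''=\sum_{d=1}^{q-1}\frac1{\pi}\int_0^{2\pi}(\gamma-\phi_d(\eta))\,M[\tilde g^{d},\eta/d]\,d\eta .
$$
Then $|M''|\le2q\gamma$ and, by (\ref{Wave}), $M''_3=0$ and
$$
(M'+M'')_2=\gamma\,\delta_{j_1j_2}\sum_{d=1}^{q-1}\cos d(x_1-x_2)=\gamma\,\delta_{j_1j_2}\,(q\delta_{x_1x_2}-1).
$$

\emph{Step 4: Removal of the correlations within segments.} Let $\psi_1,\psi_2,\psi_3$ be functions on $G$ with mean zero, let $\langle\cdot\rangle$ denote the mean over $G$, and let $k_1,k_2,k_3$ be distinct indices in one segment. We consider two ways of filling this segment. For both of them,
$$
\E\Bigl(\prod_{i=1}^d\psi_i(\theta_{k_i})\Bigr)=\varrho_d\,\Bigl\langle\prod_{i=1}^d\psi_i\Bigr\rangle,\qquad d=2,3,
$$
with certain numbers $\varrho_d$. The first way is a uniformly random arrangement in which each element of $G$ occurs $L/q$ times. Since each $\psi_i$ sums to zero over the segment, we get
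$$
\varrho_2=-\frac1{L-1},\qquad\varrho_3=\frac2{(L-1)(L-2)} .
$$
The second way is to pick a uniform $x_0\in G$ and to draw the angles independently and uniformly from $G\setminus\{x_0\}$. Given $x_0$, the mean of $\psi_i$ is $-\psi_i(x_0)/(q-1)$. Thus, $\varrho_2=(q-1)^{-2}$ and $\varrho_3=-(q-1)^{-3}$.

We mix the two distributions in the ratio $1:w$, where $w=2(q-1)^3/((L-1)(L-2))$. The mixture has $\varrho_3=0$ and $\varrho_2=-\gamma'$ with
$$
\gamma'=\frac1{(1+w)(L-1)}\Bigl(1-\frac{2(q-1)}{L-2}\Bigr)\ge\frac1{4L},\qquad q\ge8 .
$$
Let $M'''$ be the probability measure under which the segments are independent and distributed in this way. Then $M'''_2=-\gamma'\delta_{j_1j_2}(q\delta_{x_1x_2}-1)$. Moreover, $M'''_3=0$, because either the three indices share a segment or one of them is alone in its segment.

Altogether, $M=M'+M''+(\gamma/\gamma')M'''$ satisfies $M_2=M_3=0$, and
$$
|M|\le C\beta q^2+\frac1{4q}+\frac12\le1
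$$
for $q\ge q_0$, since $\beta q^2\le1/q$. Adding $1-|M|$ times the uniform product measure gives the required distribution. Its slow components from Step 1 have total weight $p$.
\end{proof}

\subsection{The regression problem}
Let $q$ be the smallest even integer with $q\ge36\sqrt{1+\tau_n}$, and set $\delta=8/q$, $\beta=\mu_n\delta$. Then Lemma \ref{lem2} applies. Since $q\to\infty$ and $\beta q^3\le Cn^{1-2t}\to0$, Lemma \ref{lem3} also applies for large $n$. For the angles it provides, Jensen's inequality gives
\begin{equation}\label{ZLow}
\E(|\zeta_n|^2)\ge\frac{c_0\beta}{\log q}\Bigl(\frac12\sum_{i<n}\nu_i\Bigr)^2\ge\frac{c\,n^{(7-5t)/2}}{\log n}.
\end{equation}

The recursion (\ref{Zeta}) does not yet come from a regression problem, since the noise vector $v(\theta_k)$ is not in the range of $Q(\theta_k)$. To repair this, we take $J$ copies and enlarge their joint range by a single direction. Let $\Omega=\T^J$, $V=(\R^2)^J$, $Y=\R^{J+1}$, and
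$$
R_\omega y=\bigl(y^jv^\perp(\omega^j)+J^{-1/2}y^0v(\omega^j)\bigr)_{j=1}^J,\qquad y=(y^0,\ldots,y^J).
$$
Each $R_\omega$ is an isometry, and
$$
P_\omega=Q_\omega+(v_\omega,\cdot)\,v_\omega,\qquad Q_\omega:=\bigoplus_{j=1}^JQ(\omega^j),\qquad v_\omega:=J^{-1/2}(v(\omega^j))_{j=1}^J .
$$
Let the coordinates of $\Theta_k=(\theta_k^1,\ldots,\theta_k^J)$ be independent copies of the above sequence of angles. Let $\varsigma_k$ be i.i.d.\ symmetric signs, independent of all angles. The samples are
$$
y_k=(\varsigma_k,0,\ldots,0),\qquad
\omega_k=\begin{cases}\Theta_k,&\varsigma_k=1,\\ \Theta_k+(\pi,\ldots,\pi),&\varsigma_k=-1.\end{cases}
$$
They are identically distributed and three-wise independent. As $q$ is even, $\omega_k$ is uniform on $G^J$ and independent of $\varsigma_k$. Also, $P_\rho\ge\E(Q_\omega)=\frac12I$. This proves (i) and (ii).

We have $P_k=P_{\Theta_k}$ and $\xi_k=R_ky_k=v_{\Theta_k}$, and (\ref{Rep}) reduces to $(n+1)e^{(n)}=-z_n$. Let $\zeta_k^j$ be the solution of (\ref{Zeta}) for the $j$-th copy, and set $Z_k=J^{-1/2}(\zeta_k^j)_{j=1}^J$. Then
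$$
Z_{k+1}=(I-\mu_kQ_{\Theta_k})Z_k+\nu_k\xi_k=T_kZ_k+\nu_k\xi_k+\mu_k(\xi_k,Z_k)R_ky_k .
$$
By (\ref{Range}), it follows that $\|Z_n-z_n\|^2\le\sum_{k<n}\mu_k(\xi_k,Z_k)^2$. We keep $n$ fixed and let $J\to\infty$. By the law of large numbers,
$$
\|Z_n\|^2\to\E(|\zeta_n|^2),\qquad(\xi_k,Z_k)\to d_k:=\E\bigl((v(\theta_k),\zeta_k)\bigr)
$$
almost surely. Therefore, almost surely,
\begin{equation}\label{Lim}
\liminf_{J\to\infty}\|z_n\|\ge\E(|\zeta_n|^2)^{1/2}-\Bigl(\sum_{k<n}\mu_kd_k^2\Bigr)^{1/2}.
\end{equation}

We claim that the last term is negligible. The vectors $v(\theta_k)$ are orthonormal in the space $L^2$ of square integrable $\R^2$-valued random variables. Applying (\ref{Orth}) with $R_k=Q(\theta_k)$, we obtain $\|\zeta_l\|_{L^2}^2\le Cl^{(7-5t)/2}$. Let $B$ be a $1$-block with first index $i$. For $k\in B$, we have
$$
\zeta_k=\zeta_i+\sum_{i\le l<k}\nu_lv(\theta_l)-\sum_{i\le l<k}\mu_lQ(\theta_l)\zeta_l,
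$$
and the middle term is orthogonal to $v(\theta_k)$ in $L^2$. The inequalities of Minkowski and Bessel give
$$
\Bigl(\sum_{k\in B}d_k^2\Bigr)^{1/2}\le\|\zeta_i\|_{L^2}+\sum_{l\in B}\mu_l\|\zeta_l\|_{L^2}\le3\max_{l\in B}\|\zeta_l\|_{L^2}.
$$
For $l\in B$ we have $\tau_{l+1}\le\tau_{i+1}+2\le(1+2/A)\tau_{i+1}$. This implies $l+1\le C(i+1)$ and thus $\mu_i\le C\mu_l$. Consequently,
$$
\sum_{k\in B}\mu_kd_k^2\le C\max_{l\in B}\mu_l\|\zeta_l\|_{L^2}^2\le Cn^{7(1-t)/2}.
$$
There are at most $1+\tau_n$ blocks, so that
$$
\sum_{k<n}\mu_kd_k^2\le Cn^{9(1-t)/2}=Cn^{1-2t}\,n^{(7-5t)/2}.
$$
Since $t>1/2$, this is of smaller order than (\ref{ZLow}). For $n\ge n_0$ and sufficiently large $J$, the estimate (\ref{Lower}) now follows from (\ref{Lim}).

If we use the pairwise independent angles (\ref{Pair}) instead, with $\T$ in place of $G$, then (\ref{ZLow}) holds without the logarithm and the rest of the argument is unchanged. This completes the proof of Theorem \ref{theo2}.

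\section{Further remarks}\label{sec6}
\subsection{Comments on Theorems \ref{theo1} and \ref{theo2}}
To deduce Corollary \ref{cor1}, it remains to check that $n^{-(1-t)s}+n^{1-2t}$ is a lower bound even for i.i.d.\ samples. Let $n$ be so large that $\lambda=1/(2\tau_n)\le1$. Take $V=Y=\R$, $\Omega=\{0,1\}$, $R_\omega=\omega$ and $\rho(\{1\})=\lambda$. Let $u=\lambda^{s/2}$ and $y=\omega(u\pm\lambda^{-1/2})$ with an independent symmetric sign. Then $\|u\|_s=\sigma=1$ and $\E(\Phi_{k,n})\ge1-\lambda\tau_n=1/2$. Averaging over the signs in (\ref{Rep}) and using Jensen's inequality, we get
$$
(n+1)^2\,\E(|e^{(n)}|^2)\ge\frac14\Bigl((n+1)^2\lambda^s+\sum_{k<n}\nu_k^2\Bigr),
$$
which is the desired bound. We do not know whether the logarithm in the lower bound for $\mathcal{E}_3(n)$ can be removed.

The loss for $r\le3$ is not caused by a lack of information in the samples. To see this, consider the regularized least-squares solution
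$$
u_n=(\hat P+\lambda I)^{-1}\frac1n\sum_{k<n}R_ky_k,\qquad\hat P=\frac1n\sum_{k<n}P_k .
$$
With $h$ and $g_k$ from (\ref{Split}) and $\hat h=\frac1n\sum_{k<n}R_kg_k$, we have
$$
u-u_n=\lambda(\hat P+\lambda I)^{-1}\bigl((u-h)+\hat h+(h-\hat h)\bigr)-(\hat P+\lambda I)^{-1}\frac1n\sum_{k<n}\xi_k .
$$
The inequality $(\hat h,x)^2\le(\hat Px,x)\cdot\frac1n\sum_{k<n}\|g_k\|^2$, $x\in V$, implies
$$
\|\lambda(\hat P+\lambda I)^{-1}\hat h\|^2\le\frac\lambda n\sum_{k<n}\|g_k\|^2 .
$$
For pairwise independent samples, we thus obtain
$$
\E(\|u-u_n\|^2)\le4\Bigl(2\lambda^s+\frac{\lambda^{s-1}}n\Bigr)\|u\|_s^2+\frac{4\sigma^2}{n\lambda^2},
$$
which is $\mathrm{O}(n^{-s/(2+s)})$ for $\lambda=n^{-1/(2+s)}$.

\subsection{A divergence result}
The problem in Theorem \ref{theo2} depends on $n$. We now show that, for given $t$ and $A$, there is a single problem with compact $P_\rho$, $\|y\|\le1$ and $u=0$, together with three-wise independent samples, such that for $u^{(0)}=0$
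\begin{equation}\label{Div}
\limsup_{n\to\infty}\;n^{(5t-3)/2}(\log n)^2\,\|u^{(n)}\|^2=\infty\qquad\mbox{almost surely.}
\end{equation}

For $i=1,2,\ldots$, apply Theorem \ref{theo2} with $A$ replaced by $4^{-i}A$, with $\varepsilon=2^{-i}$, and with $n=n_i$. Here, the increasing sequence $n_i$ is chosen such that the corresponding constants $c=c_i$ in (\ref{Lower}) satisfy $c_i\log n_i\ge i$. Multiply the feature map and the outputs of the $i$-th problem by $2^{-i}$. Then form the orthogonal sum of all these problems over the product of their input spaces, using independent sample sequences for different $i$.

The resulting samples are three-wise independent, $\|y\|\le1$, and $P_\rho$ is compact and injective. The $i$-th component of (\ref{Alg}) coincides with the iteration for the unscaled $i$-th problem with parameter $4^{-i}A$. Hence (\ref{Div}) follows from the Borel--Cantelli lemma.

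For $t<3/5$, the iterates are thus almost surely unbounded. This range contains the values $t=t_s$ from (\ref{GO}) for all $s<1/2$. In contrast to the divergence result in \cite{GrOs2023}, the minimizer $u$ exists here and belongs to every space $V^s_{P_\rho}$.

\subsection{A special case}
The proof of Theorem \ref{theo2} uses output spaces of large dimension, and this cannot be avoided. Assume that
$$
K:=\E(\|P_\omega\|_{\mathrm{HS}}^2)<\infty,
$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. We always have $K\le\dim Y$, and thus $K\le1$ in the scalar-valued case.

\begin{theorem}\label{theo3}
Let $u\in V^s_{P_\rho}$, $0<s\le1$, and let the samples be $\mu$-distributed and pairwise independent. For each $n\ge2$, there is an event $\mathcal{G}$ with
$$
\PP(\mathcal{G})\ge1-CKn^{1/2-t}(\log n)^2
$$
such that $\E(\|e^{(n)}\|^2\mathbf{1}_{\mathcal{G}})$ is bounded by the right-hand side of (\ref{Upper}) for $r=4$. In particular, for $t=t_s$, the sequence $n^{s/(2+s)}\|e^{(n)}\|^2$ is bounded in probability.
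\end{theorem}

\begin{proof}
In view of (\ref{Bias}), only $z_n$ has to be estimated. Let $n'=\lfloor\sqrt n\rfloor$. The terms of $z_n$ with $k<n'$ add up to $\Phi_{n',n}z_{n'}$. By (\ref{Var2}), their expected squared norm is at most $C\sigma^2n^{(7-5t)/4}\le C\sigma^2n^{3-2t}$.

For the remaining terms we use a dyadic remainder estimate of the kind familiar from rough path theory \cite{Ly1998}. Redefine $\mu_k=\nu_k=0$ for $k\notin[n',n)$, and set $d=\lceil\log_2n\rceil$. Let $\bar\Phi$ denote the products formed with $P$ in place of $P_k$. For a dyadic interval $B=[a,b)$ of integers in $[0,2^d)$, put $\Phi_B=\Phi_{a,b}$, $\bar\Phi_B=\bar\Phi_{a,b}$, and
\begin{align*}
D_B&=\Phi_B-\bar\Phi_B,& F_B&=\sum_{k\in B}\mu_k\bar\Phi_{k+1,b}(P-P_k)\bar\Phi_{a,k},\\
z_B&=\sum_{k\in B}\nu_k\Phi_{k+1,b}\,\xi_k,&\bar z_B&=\sum_{k\in B}\nu_k\bar\Phi_{k+1,b}\,\xi_k .
\end{align*}
If $|B|=1$, then $D_B=F_B$ and $z_B=\bar z_B$. If $B$ has the left half $B'$ and the right half $B''$, then
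\begin{align*}
D_B-F_B&=\bar\Phi_{B''}(D_{B'}-F_{B'})+(D_{B''}-F_{B''})\bar\Phi_{B'}+D_{B''}D_{B'},\\
z_B-\bar z_B&=\Phi_{B''}(z_{B'}-\bar z_{B'})+(z_{B''}-\bar z_{B''})+D_{B''}\bar z_{B'} .
\end{align*}
We iterate these identities and use that all $\Phi$ and $\bar\Phi$ are contractions. With sums over the proper dyadic subintervals $E$ of $B$, this gives
\begin{equation}\label{Dyad}
\|D_B\|\le\|F_B\|+\frac12\sum_{E\subsetneq B}\|D_E\|^2,\qquad
\|z_B-\bar z_B\|^2\le\Bigl(\sum_{E\subsetneq B}\|D_E\|^2\Bigr)\Bigl(\sum_{E\subsetneq B}\|\bar z_E\|^2\Bigr).
\end{equation}
Pairwise independence, used in the Hilbert--Schmidt class and in $V$, respectively, yields
\begin{equation}\label{Dyad2}
\E(\|F_B\|^2)\le K\sum_{k\in B}\mu_k^2,\qquad\E(\|\bar z_B\|^2)\le\sigma^2\sum_{k\in B}\nu_k^2 .
\end{equation}
Let $\mathcal{G}$ be the event that $\sum_B\|F_B\|^2\le1/(4d)$. Since $\sum_{k\ge n'}\mu_k^2\le Cn^{1/2-t}$, Markov's inequality gives the stated bound for $\PP(\mathcal{G})$.

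Set $X_l=\sum_{|B|\le2^l}\|D_B\|^2$. The first inequality in (\ref{Dyad}) implies
$$
X_l-X_{l-1}\le2\sum_{|B|=2^l}\|F_B\|^2+\frac12X_{l-1}^2,\qquad 1\le l\le d .
$$
On $\mathcal{G}$, we therefore have $X_0\le1/(4d)$ and $X_l\le1/(2d)+(d/2)X_{l-1}^2$. By induction, $X_l\le1/d$ for all $l\le d$. For $B=[0,2^d)$, the second inequality in (\ref{Dyad}) and (\ref{Dyad2}) now give
$$
\E(\|z_B-\bar z_B\|^2\mathbf{1}_{\mathcal{G}})\le\frac1d\cdot d\,\sigma^2\sum_{k<n}\nu_k^2\le C\sigma^2n^{3-2t}.
$$
By (\ref{Dyad2}), the same bound holds for $\E(\|\bar z_B\|^2)$. Substitution into (\ref{Rep}) finishes the proof.
\end{proof}

Theorem \ref{theo3} is a statement in probability. Whether pairwise independence also gives (\ref{GO}) in expectation for $Y=\R$ is left open.

\end{document}
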